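\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Concentration bounds for temporal difference learning on batch data:\\[0.5ex]
A short pathwise proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prashanth, Korda and Munos showed that projected temporal difference (TD) learning, run on transitions drawn uniformly from a fixed dataset, approaches the least squares TD solution at the rate $n^{-1/2}$, in expectation and with high probability. We give a short, self-contained proof of this theorem. On every sample path, the error is at most a deterministic quantity plus a real supermartingale with bounded increments. Taking expectations gives the first bound, and the Azuma--Hoeffding inequality gives the second. The proof covers all the original step sizes and every initial point, and it yields smaller numerical constants. We also restore a factor of the feature norm that is missing from the original statement, and show by an example that the statement is false without it.
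\end{abstract}

\section{Introduction}
A basic task in reinforcement learning is to estimate the value function of a policy from a batch of $T$ transitions. With $d$ linear features, the least squares temporal difference (LSTD) method \cite{bradtke} does this by solving a linear system $\bar A_T\hat\theta_T=\bar b_T$, at a cost of order $d^2T$. The batchTD algorithm of Prashanth, Korda and Munos \cite{pkm} instead applies TD updates to randomly chosen transitions, at a cost of order $d$ per update. Their main result \cite[Theorem 2]{pkm} bounds the distance from the $n$th iterate $\theta_n$ to $\hat\theta_T$. The bound is of order $1/\sqrt n$ in expectation and of order $\sqrt{\log(1/\delta)/n}$ with probability $1-\delta$, with explicit constants that do not involve $d$ or $T$.

The high-probability bound is the harder one. The projection in the algorithm prevents one from writing the error as a sum of noise terms. The squared error does satisfy a simple recursion, but the noise in that recursion is proportional to the error itself. Existing proofs deal with this by coupling trajectories, by peeling, or by an induction on moment generating functions.

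We avoid the difficulty by taking a square root before doing any probability. Rescale the error to cancel the contraction, square it, and add the squared bounds on all the steps still to come. The square root of the result moves up by at most a bounded random variable of nonpositive conditional mean.

This has three consequences. First, both parts of the theorem follow from one pathwise inequality, and the scalar Azuma--Hoeffding inequality is the only probabilistic tool. Second, only one sum of step sizes has to be estimated, and it is bounded by a telescoping sum. Third, the bounds improve: the exponent with which the initial error decays is doubled, and the constants stay finite at the edge of the admissible range of step sizes.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:algo} recalls the algorithm. The results are stated in Section~\ref{sec:results}, and Section~\ref{sec:comparison} compares the argument with other proofs. The entire proof is in Section~\ref{sec:proofs}. Section~\ref{sec:conclusions} concludes, and the appendix contains the example mentioned in the abstract.

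\section{Literature review}\label{sec:related}
\subsection{Previous work on TD and stochastic approximation}
The proof in \cite{pkm} adapts the concentration technique of Frikha and Menozzi \cite{frikha}. Bhandari, Russo and Singal \cite{bhandari} obtain bounds in expectation for TD from the recursion for the squared error. High-probability bounds for averaged TD iterates appear in \cite{patil,samsonov}. For general contractive stochastic approximation, bounds that hold along the whole trajectory are proved in \cite{chen} and, by a more elementary method, in \cite{chandak}.

\subsection{Previous work on SGD and online learning}
Projected stochastic gradient descent (SGD) on a strongly convex function obeys the same squared-error recursion as batchTD. Rakhlin, Shamir and Sridharan \cite{rss} analyze it with Freedman's inequality and peeling, which costs a factor $\log\log n$. Harvey, Liaw, Plan and Randhawa \cite{harvey} remove that factor, and time-uniform bounds are given in \cite{pham}. We borrow from \cite{rss} the observation that a bound on the update also bounds the distance to the solution.

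The two main devices of our proof come from online learning. The square-root potential in \eqref{eq:V} is the one behind the minimax strategy of Abernethy, Bartlett, Rakhlin and Tewari \cite{abrt} for linear games on a ball. Rakhlin and Sridharan \cite{rs} showed that a pathwise regret inequality, followed by the Azuma--Hoeffding inequality, gives tail bounds of the type in \cite{pinelis} for the norm of a vector martingale. Adding the remaining noise terms to obtain a supermartingale is older still \cite{robbins}.

What we add is the reduction of batchTD to this potential. The rescaled error is not a martingale. However, the potential needs only an inequality between norms and a sign condition on the radial drift, and both hold despite the projection and the asymmetry of $\bar A_T$.

\section{TD with uniform sampling on batch data}\label{sec:algo}
Fix a dataset $\{(s_i,r_i,s_i'):i=1,\dots,T\}$ of states, rewards and next states, a feature map $\phi$ with values in $\R^d$, and a discount factor $\beta\in[0,1)$. The LSTD solution is $\hat\theta_T=\bar A_T^{-1}\bar b_T$, where
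\[
\bar A_T\triangleq\frac1T\sum_{i=1}^T\phi(s_i)\bigl(\phi(s_i)-\beta\phi(s_i')\bigr)\tr,
\qquad
\bar b_T\triangleq\frac1T\sum_{i=1}^T r_i\phi(s_i).
\]
Write $\norm{\cdot}$ for the Euclidean norm and $\Upsilon$ for the Euclidean projection onto the ball $\C\triangleq\{\theta:\norm\theta\le H\}$. Let $i_1,i_2,\dots$ be independent and uniform on $\{1,\dots,T\}$. Given any $\theta_0\in\R^d$ and step sizes $\gamma_k>0$, batchTD computes
\begin{equation}\label{eq:update}
\theta_k=\Upsilon\bigl(\theta_{k-1}+\gamma_kf_k\bigr),
\qquad
f_k\triangleq\bigl(r_{i_k}+\beta\theta_{k-1}\tr\phi(s'_{i_k})-\theta_{k-1}\tr\phi(s_{i_k})\bigr)\phi(s_{i_k}).
\end{equation}

\section{Main results}\label{sec:results}
\paragraph{Map of the results:}
Theorem~\ref{thm:main} states the bounds in the form that our argument produces. Corollary~\ref{cor:pkm} is the main theorem of \cite{pkm}, with the correction explained in Remark~\ref{rem:B}.

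\subsection{Assumptions}
The assumptions are those of \cite{pkm}.
\begin{description}
\item[(A1)] The smallest eigenvalue $\mu$ of $\frac12(\bar A_T+\bar A_T\tr)$ is positive.
\item[(A2)] The feature vectors $\phi(s_i)$ and $\phi(s_i')$ have norm at most $\Phi_{\max}$.\footnote{In \cite{pkm} this is written for $\phi(s_i)$ and used for both. For the pathwise datasets considered there, the bound on $\phi(s_i')$ is automatic.}
\item[(A3)] The rewards satisfy $|r_i|\le R_{\max}$.
\item[(A4)] The radius of $\C$ satisfies $H>\norm{\bar b_T}/\mu$.
\end{description}
The size of an update made from a point of $\C$ is measured by
\[
B\triangleq R_{\max}\Phi_{\max}+(1+\beta)H\Phi_{\max}^2 .
\]

\subsection{Non-asymptotic bounds}
\begin{theorem}[Error bounds]\label{thm:main}
Suppose that (A1)--(A4) hold, and let $\gamma_k=c_0c/(c+k)$, where $0<c_0\le1/\mu$ and $\eta\triangleq c_0c\mu\ge1$. For every $\theta_0\in\R^d$ and $n\ge1$,
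\begin{equation}\label{eq:mean}
\E\norm{\theta_n-\hat\theta_T}\le\Bigl(\frac{c+1}{c+n}\Bigr)^{\eta}\norm{\theta_0-\hat\theta_T}
+\frac{3c_0cB}{\sqrt{\eta(n+c)}} .
\end{equation}
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
\norm{\theta_n-\hat\theta_T}\le\Bigl(\frac{c+1}{c+n}\Bigr)^{\eta}\norm{\theta_0-\hat\theta_T}
+\frac{c_0cB\bigl(3+\sqrt{8\log\delta^{-1}}\bigr)}{\sqrt{\eta(n+c)}} .
\end{equation}
\end{theorem}

\begin{corollary}[{\cite[Theorem 2]{pkm}}]\label{cor:pkm}
Suppose that (A1)--(A4) hold, and let $\gamma_k=c_0c/(c+k)$, where $0<c_0\le\mu/((1+\beta)^2\Phi_{\max}^4)$ and $\eta=c_0c\mu>1$. For every $\theta_0\in\R^d$, $n\ge1$ and $\delta\in(0,1)$,
\[
\E\norm{\theta_n-\hat\theta_T}\le\frac{K_1(n)}{\sqrt{n+c}}
\qquad\text{and}\qquad
\Prob\Bigl(\norm{\theta_n-\hat\theta_T}\le\frac{K_2(n)}{\sqrt{n+c}}\Bigr)\ge1-\delta,
\]
where
\[
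K_1(n)\triangleq\frac{\norm{\theta_0-\hat\theta_T}\sqrt{(c+1)^{\eta}}}{\sqrt{(n+c)^{\eta-1}}}+\frac{2ec_0cB}{\sqrt{2\eta-1}},
\qquad
K_2(n)\triangleq2\sqrt e\,c_0cB\sqrt{\frac{\log\delta^{-1}}{\eta-1}}+K_1(n).
\]
\end{corollary}

Both statements are proved in Section~\ref{sec:proofs}.

\begin{remark}[The constant $B$]\label{rem:B}
The theorem is printed in \cite{pkm} with $B'\triangleq R_{\max}+(1+\beta)H\Phi_{\max}^2$ in place of $B$. The constant is meant there as a bound on $\norm{f_k}$, and the correct bound $B$ does appear in that paper's proof of almost sure convergence. If $\Phi_{\max}\le1$, then $B\le B'$ and Corollary~\ref{cor:pkm} gives the statement exactly as printed. For unrestricted $\Phi_{\max}$, both printed bounds are false, as Appendix~\ref{sec:example} shows.
\end{remark}

\begin{remark}[Initial and sampling errors]
The initial error decays as $n^{-\eta}$ in Theorem~\ref{thm:main}, against $n^{-\eta/2}$ in Corollary~\ref{cor:pkm}. The sampling error in \eqref{eq:tail} stays bounded as $\eta\downarrow1$, whereas $K_2(n)$ diverges.
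\end{remark}

\section{Other proofs: A comparison}\label{sec:comparison}
\begin{itemize}
\item The proof in \cite{pkm} studies the Doob martingale of $\norm{\theta_n-\hat\theta_T}$. It controls the increments by coupling two trajectories, computing second moments of random matrices, and symmetrizing. A separate recursion bounds the mean, and the resulting sums and products are compared with integrals. We need none of these steps. That route also gives concentration about the exact mean, which is not part of the theorem and which we do not address.

\item The shortest alternative that we know is to pair a mean-square recursion as in \cite{bhandari} with the method of \cite[Theorem 4.1]{harvey}. That method treats nonnegative processes with $X_{k+1}\le a_kX_k+b_k\xi_k\sqrt{X_k}+c_k$, where $\xi_k$ is bounded and conditionally centered. Since the noise depends on $X_k$, it requires its own concentration inequality. This is proved by induction on the moment generating function over a restricted range of the parameter, with part of the contraction spent on absorbing the noise. The stated result has no decaying initial error, so the induction would have to be redone to reach Corollary~\ref{cor:pkm}. In our proof, the dependence on $X_k$ disappears in the single line \eqref{eq:increment}. No new concentration inequality and no second recursion are needed, and none of the contraction is spent.

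\item The analysis in \cite{chandak} also ends with the Azuma--Hoeffding inequality. It addresses a different and in several respects harder setting, with arbitrary norms and no projection. It introduces an averaged noise sequence and auxiliary iterates, and it takes union bounds over coordinates and times, so that $\log(d(n+1)/\delta)$ appears in place of $\log(1/\delta)$. Our proof uses no auxiliary iterates and no union bound.
\end{itemize}

\section{Convergence proofs}\label{sec:proofs}
Let $z_k\triangleq\theta_k-\hat\theta_T$, and let $\F_k$ be the $\sigma$-field generated by $i_1,\dots,i_k$. Uniform sampling, (A2) and (A3) give
\begin{equation}\label{eq:f}
\E[f_k\mid\F_{k-1}]=\bar b_T-\bar A_T\theta_{k-1}=-\bar A_Tz_{k-1},
\qquad
\norm{f_k}\le R_{\max}\Phi_{\max}+(1+\beta)\Phi_{\max}^2\norm{\theta_{k-1}} .
\end{equation}
By (A1) we have $\langle x,\bar A_Tx\rangle\ge\mu\norm x^2$, and hence $\norm{\bar A_Tx}\ge\mu\norm x$, for all $x$. Taking $x=\hat\theta_T$ and using (A4) shows that $\hat\theta_T\in\C$. Since $\Upsilon$ is non-expansive, it follows that
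\begin{equation}\label{eq:proj}
\norm{z_k}\le\norm{z_{k-1}+\gamma_kf_k}.
\end{equation}

\subsection{A pathwise bound for general step sizes}
\begin{proposition}\label{prop:path}
Suppose that (A1)--(A4) hold and that $0<\mu\gamma_k<1$ for all $k\ge1$. Fix $n\ge1$ and put
\[
p_k\triangleq\prod_{j=k+1}^n(1-\mu\gamma_j),\qquad w_k\triangleq\gamma_kp_k,\qquad
\sigma\triangleq\Bigl(\sum_{k=1}^nw_k^2\Bigr)^{1/2}.
\]
There are $\F_k$-measurable real random variables $D_k$, $2\le k\le n$, with $|D_k|\le2Bw_k$ and $\E[D_k\mid\F_{k-1}]\le0$, such that on every sample path
\begin{equation}\label{eq:path}
\norm{z_n}\le p_1\norm{z_0}+3B\sigma+\sum_{k=2}^nD_k .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: (Rescaling)}
Let $2\le k\le n$, so that $\theta_{k-1}\in\C$. By \eqref{eq:f} we have $\norm{f_k}\le B$, and therefore $\mu\norm{z_{k-1}}\le\norm{\bar A_Tz_{k-1}}\le B$. Thus $g_k\triangleq f_k+\mu z_{k-1}$ satisfies
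\begin{equation}\label{eq:g}
\norm{g_k}\le2B,\qquad
\E[\langle z_{k-1},g_k\rangle\mid\F_{k-1}]=\mu\norm{z_{k-1}}^2-\langle z_{k-1},\bar A_Tz_{k-1}\rangle\le0 .
\end{equation}
Put $y_k\triangleq p_kz_k$. Multiplying \eqref{eq:proj} by $p_k$ and using $p_k(1-\mu\gamma_k)=p_{k-1}$, we get
\begin{equation}\label{eq:y}
\norm{y_k}\le\norm{y_{k-1}+w_kg_k}.
\end{equation}

\noindent\textbf{Step 2: (Taking the square root)}
Define
\begin{equation}\label{eq:V}
V_k\triangleq\Bigl(\norm{y_k}^2+4B^2\sum_{j=k+1}^nw_j^2\Bigr)^{1/2}\quad(1\le k\le n),
\qquad
D_k\triangleq\frac{w_k\langle y_{k-1},g_k\rangle}{V_{k-1}}\quad(2\le k\le n).
\end{equation}
The denominator $V_{k-1}$ is positive, $\F_{k-1}$-measurable and at least $\norm{y_{k-1}}$. Hence \eqref{eq:g} gives $|D_k|\le2Bw_k$ and $\E[D_k\mid\F_{k-1}]\le0$. Squaring \eqref{eq:y} and using $\norm{g_k}\le2B$ yields $V_k^2-V_{k-1}^2\le2w_k\langle y_{k-1},g_k\rangle$. Since $2V_kV_{k-1}\le V_k^2+V_{k-1}^2$,
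\begin{equation}\label{eq:increment}
V_k-V_{k-1}\le\frac{V_k^2-V_{k-1}^2}{2V_{k-1}}\le D_k .
\end{equation}
Summing over $k$ gives $\norm{z_n}=V_n\le V_1+\sum_{k=2}^nD_k$.

\medskip\noindent\textbf{Step 3: (The first update)}
This update is treated separately because $\theta_0$ may lie outside $\C$. If $\norm{z_0}\le2H$, then $\norm{\theta_0}\le3H$, so $\norm{f_1}\le3B$ and \eqref{eq:proj} gives $\norm{z_1}\le\norm{z_0}+3B\gamma_1$. If $\norm{z_0}>2H$, the same bound holds because $\norm{z_1}\le2H$. By the triangle inequality in $\R^n$,
\[
V_1\le\bigl\lVert\bigl(p_1\norm{z_0}+3Bw_1,\;3Bw_2,\;\dots,\;3Bw_n\bigr)\bigr\rVert\le p_1\norm{z_0}+3B\sigma .\qedhere
\]
\end{proof}

\subsection{Derivation of the rates}
We use the Azuma--Hoeffding inequality \cite{azuma,hoeffding} in the following form.\footnote{For completeness: if $\lambda>0$ and $|x|\le b$, convexity gives $e^{\lambda x}\le\cosh(\lambda b)+(x/b)\sinh(\lambda b)$. Hence $\E[e^{\lambda D_k}\mid\F_{k-1}]\le e^{\lambda^2b_k^2/2}$, and Markov's inequality with $\lambda=t/\sum_kb_k^2$ gives the claim.} If $D_k$ is $\F_k$-measurable, $\E[D_k\mid\F_{k-1}]\le0$, and $|D_k|\le b_k$ for positive constants $b_k$, then
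\[
\Prob\Bigl(\sum_kD_k>t\Bigr)\le\exp\Bigl(-\frac{t^2}{2\sum_kb_k^2}\Bigr)\qquad\text{for all }t>0 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:path} applies, since $\mu\gamma_k<\mu c_0\le1$. The sum in \eqref{eq:path}, which is empty if $n=1$, has nonpositive mean. By the Azuma--Hoeffding inequality, it is at most $B\sigma\sqrt{8\log\delta^{-1}}$ with probability at least $1-\delta$.

It remains to bound $p_1$ and $\sigma$. As $\eta\ge1$, Bernoulli's inequality gives $1-\frac{\eta}{c+j}\le\bigl(\frac{c+j-1}{c+j}\bigr)^\eta$. Therefore
\[
p_k\le\Bigl(\frac{c+k}{c+n}\Bigr)^{\eta}\le\frac{\gamma_n}{\gamma_k}\qquad(1\le k\le n).
\]
This is the required bound on $p_1$, and it also shows that $w_k\le\gamma_n$. Since $\mu w_k=p_k-p_{k-1}$,
\[
\sigma^2\le\gamma_n\sum_{k=1}^nw_k=\frac{\gamma_n}{\mu}(1-p_0)\le\frac{\gamma_n}{\mu}=\frac{(c_0c)^2}{\eta(n+c)} .
\]
Substituting into \eqref{eq:path} proves \eqref{eq:mean} and \eqref{eq:tail}.
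\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pkm}]
For a unit vector $x$ we have $\mu\le\norm{\bar A_Tx}\le(1+\beta)\Phi_{\max}^2$. Hence $c_0\le1/\mu$, and Theorem~\ref{thm:main} applies. Its bounds are smaller term by term, because
\[
\Bigl(\frac{c+1}{c+n}\Bigr)^{\eta}\le\Bigl(\frac{c+1}{c+n}\Bigr)^{\eta/2},\qquad
\frac3{\sqrt\eta}\le\frac{2e}{\sqrt{2\eta}}\le\frac{2e}{\sqrt{2\eta-1}},\qquad
\sqrt{\frac8\eta}\le\frac{2\sqrt e}{\sqrt{\eta-1}} .\qedhere
\]
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}
Both error bounds for projected batchTD follow from the pathwise inequality \eqref{eq:path}. Its proof uses the boundedness of the updates, the inward direction of their conditional mean, and the non-expansiveness of the projection. We have not treated the iterate-averaged and projection-free variants that are also studied in \cite{pkm}. A natural next question is whether an equally short argument exists under Markovian sampling, where the sign condition in \eqref{eq:g} need not hold at each step.

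\appendix
\section{The factor $\Phi_{\max}$ cannot be omitted}\label{sec:example}
We show that both bounds of Corollary~\ref{cor:pkm} can fail when $B$ is replaced by $B'=R_{\max}+(1+\beta)H\Phi_{\max}^2$.

Let $m\ge3$ be an integer. Take $d=1$, $T=2$, $\beta=0$, rewards $r_1=1$ and $r_2=-1$, and features $\phi(s_1)=\phi(s_1')=\phi(s_2)=m$ and $\phi(s_2')=0$. Then $R_{\max}=1$, $\Phi_{\max}=m$, $\mu=m^2$ and $\bar b_T=\hat\theta_T=0$. Choose $H=c_0=m^{-2}$, $c=2$ and $\theta_0=0$. All the hypotheses hold, with $\eta=2$ and $B'=2$.

At time $n=m-2$, the update \eqref{eq:update} reads
\[
\theta_n=\Upsilon\bigl((1-2/m)\,\theta_{n-1}\pm2H\bigr).
\]
Since $|\theta_{n-1}|\le H$, we have $|\theta_n-\hat\theta_T|=H$ on every sample path. With $B'$ in place of $B$, however,
\[
\frac{K_1(n)}{\sqrt{n+c}}\le\frac{K_2(n)}{\sqrt{n+c}}
=\frac{8H}{\sqrt m}\Bigl(\frac e{\sqrt3}+\sqrt{e\log\delta^{-1}}\Bigr).
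\]
For any fixed $\delta\in(0,1)$, this is less than $H$ once $m$ is large.

\end{document}
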